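# Approximability dichotomy for semi-assignment problems with homogeneous polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the assignment of N clients with vector demands to M machines, where the objective is the sum over machines of a fixed homogeneous polynomial F of the load vector. The polynomial has nonnegative coefficients and degree at least two, M is part of the input, and numbers are written in binary. We show that approximability is decided by one integer δ(F), read from the Newton polytope of F. On identical machines there is a polynomial time approximation scheme if δ(F) ≤ 1. Otherwise approximation within $2^{n^{1-\xi}}$ is NP-hard for every fixed ξ > 0, where n is the input length. On machines with arbitrary speeds the same alternative holds, with a scheme when δ(F) = 0. In particular, quadratic semi-assignment on identical machines has a scheme for costs of nonnegative rank one and is inapproximable for nonnegative rank two. We also obtain a scheme for $\ell_p$-norm load balancing with interval restrictions, for every fixed integer p ≥ 2.

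**Keywords** Quadratic semi-assignment · Set partition · Approximation schemes · Dichotomy

## 1 Introduction

Suppose that N clients have to be distributed among M machines. Client i is described by a vector $v_i\in\mathbb Q^d_{\ge0}$, whose entries may be its workload, its priority, or its demands for several resources. Machine j has speed $1/h_j$. When the vectors of its clients add up to L, it incurs the cost $h_jF(L)$, where

$$F(z)=\sum_{\alpha\in\mathcal A}c_\alpha z_1^{\alpha_1}\cdots z_d^{\alpha_d}.$$

We assume that F is homogeneous of degree D ≥ 2, that the $c_\alpha$ are positive rationals, and that every variable occurs. Such a polynomial will be called a *form*. The problem is:

$$\text{minimize}\quad \sum_{j=1}^M h_jF\Big(\sum_{i=1}^N x_{ij}v_i\Big)\tag{1}$$

subject to:

$$\sum_{j=1}^M x_{ij}=1\quad\text{for all } i,\tag{2}$$

$$x_{ij}\in\{0,1\}\quad\text{for all } i,j.\tag{3}$$

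The form is fixed. The vectors $v_i$ and the positive rationals $h_1,\dots,h_M$ make up the input, whose binary length is n.

Quadratic forms give quadratic semi-assignment problems (QSAP) of fixed rank. For instance, $F=x_1y_1+\dots+x_ry_r$ describes pairwise costs given by a nonnegative factorization of rank r. The general QSAP admits no constant-factor approximation unless P = NP [23], so research has turned to tractable classes [9,22]. Drwal [9] considered F = xy with $v_i=(1,w_i)$, where a block of clients costs its cardinality times its weight, and solved this case in polynomial time for fixed M. For the same objective, Berenbrink et al. [5] gave an exact algorithm on identical machines and approximation schemes for bounded ratios of weights or speeds. Li and Ma [20] analyzed its local minima. With both coordinates arbitrary, F = xy on identical machines is the allocation of data items of unequal lengths to broadcast channels. That problem is strongly NP-hard [2] and has been treated by heuristics [18]. We know of no earlier polynomial time approximation scheme (PTAS) for it.

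Schemes for unbounded M are known for scalar loads [1,10,17] and for vector loads of fixed dimension [7,11,12]. They round the data relative to a norm of the load. This works when F is comparable to a power of a norm. It fails already for xy, where an arbitrarily small coordinate can decide the cost.

In this paper we classify all forms. Each has a *defect* δ(F), which measures the dimension of the family of scales at which a machine can be loaded efficiently. The outcome is as follows, where "inapproximable" means NP-hard to approximate within $2^{n^{1-\xi}}$ for every fixed ξ > 0.

| Defect | Examples | Identical machines | Arbitrary speeds |
|---|---|---|---|
| 0 | $x^2+3xy+y^2$ | PTAS | PTAS |
| 1 | $xy$, $\;xy+z^2$, $\;xy+yz+zx$ | PTAS | inapproximable |
| ≥ 2 | $xyz$, $\;x_1y_1+x_2y_2$ | inapproximable | inapproximable |

The first row is the norm-like case, and its proof adapts the known method. The main contribution is the scheme for defect one, together with the proof that no further case is approximable. This scheme also covers $\ell_p$-norm load balancing, for fixed integer p ≥ 2, when each job is restricted to an interval of machines. Unless P = NP, there is no PTAS with arbitrary restrictions [4], nor for the makespan with interval restrictions [21].

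Several tools are borrowed. Merging small items at a varying scale goes back to [10,17]. Random hierarchical cuts are used as in [3], and moving badly cut clients according to a constant-factor solution follows [8]. The hardness proof combines planar piercing, in the spirit of [13], with an encoding of geometric constraints by large numbers, as in [6].

## 2 Main results

We regard a solution as a partition $S_1,\dots,S_M$ of the clients, with empty blocks allowed. Its cost is

$$\sum_{j=1}^M h_jF(L_j),\qquad L_j=\sum_{i\in S_j}v_i,\tag{4}$$

and OPT is the least cost. We normalize $F(\mathbf 1)=1$ and write $c_{\min}=\min_\alpha c_\alpha$. Inequalities, products, minima, maxima and powers such as $2^\tau$ are taken coordinatewise for vectors. Factors hidden in O(·) and Ω(·) depend only on F. A *constant* may also depend on the accuracy ε.

Taking logarithms of the loads leads to the cone

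$$P=\{X\in\mathbb R^d:\langle\alpha,X\rangle\le0\text{ for all }\alpha\in\mathcal A\}.$$

A point X ∈ P is *maximal* if no other point of P is ≥ X. This happens exactly when every variable occurs in a monomial whose constraint is tight at X. Hence the maximal points form a union of faces of P. The *defect* δ(F) is the largest dimension of these faces. Since $\sum_{\alpha\in\mathcal A}\alpha$ is a positive vector, every X ∈ P lies below a maximal point of norm $O(\|X\|_\infty)$.

**Proposition 1**

(a) *δ(F) equals d − 1 minus the least dimension of a face of the Newton polytope* conv 𝒜 *that lies in no coordinate hyperplane.*

(b) *δ(F) = 0 if and only if all the monomials $z_r^D$ occur in F.*

(c) *Let $F=\sum_{r,s}a_{rs}z_rz_s$ with $(a_{rs})$ symmetric. Then δ(F) ≤ 1 if and only if rows r and s have the same support whenever $a_{rr}=a_{ss}=a_{rs}=0$.*

*Proof* (a) By homogeneity, the nonempty tight sets are precisely the sets of exponents lying on faces of conv 𝒜. A face of dimension t gives constraints of rank t + 1.

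(b) If all $z_r^D$ occur, then every point of P is ≤ 0. If $z_r^D$ is missing, then P contains a point with $X_r>0$, and so it has a nonzero maximal point.

(c) Let $N_r$ be the support of row r. Maximality means that $X_r=-\max_{s\in N_r}X_s$ for all r. Under the stated condition, all positive coordinates of a maximal point have the same $N_r$, and hence the same value t. The coordinates in that $N_r$ equal −t, and the others vanish. This leaves finitely many rays.

Conversely, let $a_{rr}=a_{ss}=a_{rs}=0$ and $q\in N_s\setminus N_r$. For x > y > 0 put $X_r=x$, $X_s=y$, $X_q=-y$, and set the other coordinates to −x. Then X ∈ P, and a maximal point above X has the same coordinates r and s. Thus δ(F) ≥ 2. □

**Theorem 1** *For every fixed form F, problem (1)–(3) has a deterministic PTAS if δ(F) = 0, or if δ(F) = 1 and all $h_j$ are equal.*

**Theorem 2** *Fix a form F and ξ > 0. If δ(F) ≥ 1, it is NP-hard to approximate (1)–(3) within $2^{n^{1-\xi}}$. If δ(F) ≥ 2, this holds even when all $h_j$ are equal.*

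Theorem 2 is proved in Sect. 3. The idea behind Theorem 1 is that, for defect one, the scales of the machines lie on a fixed number of rays. Each client can then be confined to a connected set of machines. We cut the machines recursively, so that the clients of each part have a description of constant size. Backward induction searches through all such descriptions.

We may assume that M ≤ N, that $h_1\ge\dots\ge h_M$, that identical machines have $h_j=1$, and that 1/ε is a large integer. We may also assume that all entries $v_{ir}$ are positive. Indeed, after scaling the data to integers, every cost is zero or at least $c_{\min}$. Replacing zero entries by $2^{-\mathrm{poly}(n)}$ changes each cost by less than $\varepsilon c_{\min}$.

### 2.1 Positions of machines

**Lemma 1** *Let Φ be a face of P of dimension δ(F) that consists of maximal points. Let U be its linear span and $X^0$ a point of its relative interior. For all sufficiently small y, we have $X^0+y\in P$ if and only if y ≤ u for some u ∈ U.*

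*Proof* The constraints tight at $X^0$ vanish on U, and the others have slack. This gives sufficiency.

For necessity, choose a maximal point $X^0+u\ge X^0+y$. The sum c of the exponents tight at $X^0$ is a positive vector, and ⟨c,u⟩ ≤ 0. Therefore $\|u\|_\infty=O(\|y\|_\infty)$, and every constraint tight at $X^0+u$ is tight at $X^0$. The smallest face containing $X^0+u$ thus contains Φ and consists of maximal points. By the choice of dimension it equals Φ, so u ∈ U. □

Let δ(F) ≤ 1. The maximal points are then the origin and ℓ = O(1) rays. Fix an integer generator ρ of each ray. The origin and the points tρ, t = 1, 2, …, are called *positions*. They form a tree made of ℓ paths joined at the origin. For z ≥ 0 and $\tau\in\mathbb Z^d$ put

$$\|z\|_\tau=\max_r 2^{-\tau_r}z_r .$$

**Lemma 2** *Let δ(F) ≤ 1.*

(a) *For every positive vector L there is a position τ with $\|L\|_\tau^D=O(F(L))$. Its entries have magnitude $O(1+\log(\max_r L_r/\min_r L_r))$.*

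(b) *If τ ∈ P, $\|L\|_\tau\le x$ and $\|E\|_\tau\le y$, then $F(E)\le y^D$ and*

$$0\le F(L+E)-F(L)-F(E)\le(x+y)^D-x^D-y^D .$$

(c) *Let the positions τ, τ′, τ″ lie on a path in this order. If $\|v\|_{\tau''}<\|v\|_{\tau'}$, then $\|v\|_\tau\ge2^{\operatorname{dist}(\tau,\tau')}\|v\|_{\tau'}$.*

*Proof* (a) Scale L so that $\max_\alpha L^\alpha=1$. Then $F(L)\ge c_{\min}$ and $\log_2L\in P$. Take a maximal point above $\log_2L$ and round it to a position.

(b) Expand each monomial and use $2^{\langle\alpha,\tau\rangle}\le1$.

(c) Let ρ and ρ′ generate different rays. Since P is a convex cone, Lemma 1 with $X^0=\rho$ gives ρ′ ≤ tρ for some real t. If t ≥ 0, maximality forces ρ′ = tρ, which is false. Hence t < 0, and $\rho'_r>0$ implies $\rho_r<0$.

It follows that a coordinate which increases on one edge of a directed path increases, by at least 1, on every earlier edge. Let r attain the maximum in $\|v\|_{\tau'}$. Then $\tau''_r>\tau'_r$, and so $\tau_r\le\tau'_r-\operatorname{dist}(\tau,\tau')$. □

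### 2.2 The algorithm

The algorithm uses constants η > 0 and C, an integer Λ polynomial in n, and a power of two Q with CN ≤ Q < 2CN. Choose a constant integer K ≥ 2 such that

$$(x+y)^D-x^D-y^D\le\eta Kx^D+\eta y^D\quad\text{for all }x,y\ge0.\tag{5}$$

Let $G=\{\varepsilon,2\varepsilon,\dots,1\}^d$ and $\Pi=\{-\Lambda,\dots,\Lambda\}^d$. An *item* is a vector $g2^\pi$ with g ∈ G and π ∈ Π. A *token* is an element of Π. Items reserve capacity, while tokens reserve whole machines as candidates for an exceptionally large client.

A *test* is a condition $v_{ir}\le c$ or $v_{ir}\le cv_{ir'}$ on a client i, with c arbitrary. A *state* is a triple (S,V,𝓜), where:

- S is a set of clients defined by a Boolean combination of at most C tests;
- V is a multiset of at most Q items and tokens, with at most C distinct elements;
- 𝓜 is a nonempty set of consecutive machine indices.

If 𝓜 = {j}, let L be the sum of the client vectors in S and the items in V. The value of the state is

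$$\min\big\{h_j\big(F(L)+\eta\|L\|_\tau^D\big):\ \tau\in P\cap\Pi,\ \tau\ge\pi\text{ for each token }\pi\in V\big\}.\tag{6}$$

The value is infinite if no such τ exists, or if V holds more than one token.

A *split* of (S,V,𝓜) consists of two states $(S_1,V_1,\mathcal M_1)$, $(S_2,V_2,\mathcal M_2)$ and a packing. The sets $\mathcal M_1,\mathcal M_2$ partition 𝓜, and $S_1,S_2$ are disjoint subsets of S. The *objects* to be packed into $V_1+V_2$ are the elements of V and the clients in $S\setminus(S_1\cup S_2)$. The rules are:

1. A client vector or item w uses a fraction $\omega\in\{1,\frac12,\frac14,\dots,\frac1{2Q}\}$ of an item u with w ≤ ωu.
2. A token π uses one token π′ ≥ π.
3. On identical machines, client i may instead use K copies of a token π, at the price $F(v_i)+\eta\|v_i\|_\pi^D$.

The total use of an element must not exceed its multiplicity in $V_1+V_2$. The price of a split is the total paid under rule 3.

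**Algorithm 1** Backward induction, with each computed value stored.

```
Require: a state (S, V, 𝓜)
Ensure:  the value of the state
1: function VALUE(S, V, 𝓜)
2:     if |𝓜| = 1 then
3:         return the value (6)
4:     end if
5:     return the minimum, over all splits, of
6:         price + VALUE(S1, V1, 𝓜1) + VALUE(S2, V2, 𝓜2)
7: end function
```

The initial state consists of all clients, the empty multiset and all machines.

**Proposition 2** *Algorithm 1 runs in polynomial time. It yields a partition whose cost is at most the value of the initial state.*

*Proof* The tests define only O(N) different sets, so there are polynomially many states. For three given states, finding the cheapest packing is a multiple-choice knapsack problem with at most 2C constraints. After multiplication by 2Q, its weights and capacities are polynomially bounded integers. Dynamic programming solves it in polynomial time.

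Now consider an optimal tree of splits. The fractions in rule 1 are powers of two, so the objects can be packed into individual copies of items, in decreasing order of fractions. Following these packings to the leaves assigns every client handled by rule 1. The load of machine k is then at most the vector $L_k$ in its leaf state.

Let $\tau_k$ attain (6). A client i handled by rule 3 obtains K machines with $\tau_k\ge\pi$, and different clients obtain disjoint sets. Put i on the one with the least $\|L_k\|_{\tau_k}$. By Lemma 2(b) and (5), the cost grows by at most the price paid for i plus the terms $\eta\|L_k\|_{\tau_k}^D$ of these K machines. □

To bound the value from above, we introduce *plans*. A plan with constant H consists of:

- a position $\tau_k$ for each machine;
- a binary hierarchy of sets of consecutive machines, called *nodes*, from the whole set down to singletons;
- numbers m(ν) > 0 that do not decrease from a node to its children;
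- nodes $\mu_i\subseteq\nu_i$ for each client, with $\mu_i$ at most H levels below $\nu_i$.

Write $\pi(\mu)=\min_{k\in\mu}\tau_k$ and m(k) = m({k}). Each client is either *light* or *heavy*, and the following must hold.

(P1) Each set $S_\nu=\{i:\nu_i\subseteq\nu\}$ is a Boolean combination of at most H tests.

(P2) A light client has a machine $k'_i\in\mu_i$, a vector $g_i\in G$ and a power of two $\sigma_i\le Hm(\nu_i)$, such that $v_i\le\sigma_ig_i2^{\pi(\mu_i)}$.

(P3) Heavy clients occur only on identical machines. Each has $\mu_i\ne\nu_i$ and K reserved machines in $\mu_i$. No machine is reserved twice.

We also require that the entries of $\tau_k$ and the logarithms of m(ν) and $\sigma_i$ be polynomially bounded in absolute value. This will be evident in both constructions below.

**Proposition 3** *Given a plan, put $Y_k=\big(\varepsilon m(k)\mathbf 1+\sum_{i\text{ light}:\,k'_i=k}\sigma_ig_i\big)2^{\tau_k}$. If the constant C and the polynomial Λ are large enough, then the value of the initial state is at most*

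$$\sum_kh_k\big(F(Y_k)+\eta\|Y_k\|_{\tau_k}^D\big)+\sum_{i\text{ heavy}}\big(F(v_i)+\eta\|v_i\|_{\pi(\mu_i)}^D\big).\tag{7}$$

*Proof* We construct a state $(S_\nu,V_\nu,\nu)$ for every node, with $V_\nu$ empty at the root. Let $\theta_\nu$ be the largest power of two not exceeding $\varepsilon m(\nu)/(6(H+1)|G|)$. For an internal node μ, let k(μ) be the last machine of its first child. For a leaf, let k(μ) be its only machine. Each machine is chosen at most twice.

A *parcel* has a machine k, a label μ containing k, a direction g ∈ G and a size σ. A light client gives the parcel $(k'_i,\mu_i,g_i,\sigma_i)$, which is present at all nodes ν with $k'_i\in\nu\subsetneq\nu_i$. The *class* of a parcel at ν is (μ∩ν, g). We will also create dummy parcels. A parcel is *fine* at ν if it is a dummy or if $\sigma\le\theta_\nu$.

Process the nonroot nodes ν from the top. For each g, and each node μ ⊆ ν at most H levels below ν, create a dummy with machine k(μ), label μ and direction g. It is present at ν and at all descendants containing k(μ). Choose its size in $[2\theta_\nu,3\theta_\nu)$ so that the fine parcels of class (μ,g) have total size $f\theta_\nu$, with f an integer. The multiset $V_\nu$ contains:

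- f *fine items* $\theta_\nu g2^{\pi(\mu)}$ for the class (μ,g);
- one item $\sigma g2^{\pi(\mu)}$ for each other parcel of this class;
- one token $\pi(\mu_i\cap\nu)$ for each machine in ν reserved by a heavy client with $\nu_i\supsetneq\nu$.

Parcels that are not fine have sizes between $\theta_\nu$ and Hm(ν), so $V_\nu$ has a constant number of distinct elements. There are at most 2M(H+1)|G| dummies in all, so $|V_\nu|\le Q$ for large C.

We check that a node ν and its children form a split. Passing to a child can only increase θ and π. Tokens follow their reserved machines, and heavy clients with $\nu_i=\nu$ use rule 3. A light client with $\nu_i=\nu$, or an item that is not fine, follows its parcel to a child ν′. It uses its own item there, or a fine item if the parcel is fine at ν′.

Fine items of a class (μ,g) with μ ≠ ν go to the child containing μ. Those of class (ν,g) are divided according to the total sizes of their parcels in the two children, with an excess of less than one item for each child.

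An object of size σ sent to a fine item of ν′ uses the fraction $\max\{\sigma/\theta_{\nu'},1/(2Q)\}$. There are at most 2Q objects, so the second term wastes at most one further item per class. The dummy created at ν′ pays for both losses.

Finally, the dummies on machine k have total size at most $6(H+1)|G|\theta_{\{k\}}\le\varepsilon m(k)$. Thus the vector L at leaf k is at most $Y_k$, which gives (7). □

By *rounding* a positive vector z we mean taking the power of two $\sigma\in[\|z\|_\infty,2\|z\|_\infty)$ and the least g ∈ G with z ≤ σg. Then $\sigma g\le z+2\varepsilon\|z\|_\infty\mathbf 1$.

### 2.3 Existence of a good plan

**Proposition 4** *If δ(F) = 0 and η = ε, there is a plan for which (7) is at most (1+O(ε))OPT.*

*Proof* All positions are 0. Since $h_1\ge\dots\ge h_M$, some optimal solution has $F(L_1)\le\dots\le F(L_M)$. Put

$$m(k)=\max\{F(L_k),\ \mathrm{OPT}/(Mh_1)\}^{1/D},\qquad m(\nu)=\min_{k\in\nu}m(k).$$

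Then $\sum_kh_km(k)^D\le2\,\mathrm{OPT}$. By Lemma 2(a), $\|L_k\|_\infty\le c\,m(k)$ with c = O(1).

The nodes are the singletons and the sets {j,…,M}. Let $\nu_i=\mu_i=\{j,\dots,M\}$ for the least j with $\|v_i\|_\infty\le c\,m(j)$. Each $S_\nu$ is then defined by at most d tests. All clients are light and keep their optimal machines, and $(\sigma_i,g_i)$ is the rounding of $v_i$. Hence $Y_k\le L_k+O(\varepsilon)m(k)\mathbf 1$, and Lemma 2(b) completes the proof. □

**Proposition 5** *If δ(F) = 1 and the machines are identical, then for suitable constants η and H there is a plan for which (7) is at most (1+O(ε))OPT.*

*Proof* Let $R=\mathrm{OPT}^{1/D}$. Start with an optimal assignment $i\mapsto k_i$. Give each nonempty machine the position from Lemma 2(a), and each empty machine the position 0. Put

$$s_i(k)=\|v_i\|_{\tau_k},\qquad b_k=\sum_{i:\,k_i=k}s_i(k).$$

We call $s_i(k)$ the *size* of i on k. Since $b_k\le d\|L_k\|_{\tau_k}$, the $\ell_D$-norm of b satisfies $\|b\|_D=O(R)$.

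A reassignment is *negligible* if the total sizes $e_k$ arriving at the machines satisfy $\|e\|_D=O(\varepsilon R)$. It preserves the bound on b and, by Lemma 2(b), raises the cost by O(ε)OPT. Steps 1 and 2 make three such reassignments.

Order the machines of each ray outward, counting the origin with the first ray. They form a path, called a *leg*. Join the first machines of all legs pairwise. An *interval* means a set of consecutive machines of one leg. The connected sets of this graph are the intervals and the unions of initial intervals of legs. By Lemma 2(c), every sublevel set of $s_i(\cdot)$ is connected.

A *station* is the set of all machines at one occupied position. Distances between stations are measured after contracting each station. At most ℓ + 1 stations lie at a given distance from a given station.

**Step 1: confining the clients.** In a station a with $n_a$ machines, merge in pairs the contents of the $2\lfloor\varepsilon^Dn_a\rfloor$ machines with the least $b_k$. This is negligible, and it frees $\lfloor\varepsilon^Dn_a\rfloor$ machines. Give $\lfloor\varepsilon^Dn_a/(2(\ell+1)t^2)\rfloor$ of them to each station at distance t ≥ 1 from a, by changing their positions. Do this for all stations simultaneously.

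Every station keeps a machine. Hence a station a′ at distance t from a now has $\Omega(\varepsilon^Dn_a/t^2)$ machines. Fix a map from the nonempty machines of a to the machines of a′ that is $O(t^2\varepsilon^{-D})$-to-one.

For a constant integer κ, define

$$s_i=\min_ks_i(k),\qquad I_i=\{k:s_i(k)\le2^\kappa s_i\}.$$

If $k_i\notin I_i$, use the fixed map to move i to a nearest station where its size is $s_i$. If this station is at distance t, Lemma 2(c) shows that the size drops by a factor of at least $2^{\max\{\kappa,t-1\}}$. The arriving sizes therefore have norm at most

$$\sum_{t\ge1}O(t^2\varepsilon^{-D})\,2^{-\max\{\kappa,t-1\}}\,\|b\|_D .$$

Choose κ so that this is O(εR). From now on $k_i\in I_i$ for all i. Set $\eta=\varepsilon2^{-\kappa D}$, which also fixes K.

The sets $I_i$ have the following property.

(L) *For a fixed machine k, a constant number of tests decides whether $k\in I_i$ and, if not, which component of the graph without k contains $I_i$.*

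Indeed, apply Lemma 2(c) along the path to a nearest minimizing station. It shows that $k\notin I_i$ exactly when some station within distance κ + 1 of the station of k gives size less than $2^{-\kappa}s_i(k)$. Such a station lies in the same component as $I_i$, because sublevel sets are connected. Each comparison of two sizes takes $d^2$ tests.

We will also need a maximal function. For a nonempty connected set J let

$$m(J)=\max_{J'\supseteq J,\ J'\text{ connected}}\Big(\frac1{|J'|}\sum_{k\in J'}b_k^{3/2}\Big)^{2/3}.$$

It is positive and does not decrease when J shrinks. If a connected set J′ contains J and a set Γ, then Hölder's inequality gives

$$\sum_{k\in\Gamma}b_k\le|\Gamma|^{1/3}|J'|^{2/3}m(J).\tag{8}$$

The Hardy–Littlewood theorem [16] states that, for p > 1, replacing each term of a nonnegative sequence by its largest average over an interval containing that term increases the $\ell_p$-norm by at most a factor depending on p. Apply it with p = 2D/3 to the sequence whose t-th term is the sum of $b_k^{3/2}$ over the t-th machines of all legs. A connected set J′ projects onto an interval of at most |J′| indices. Hence

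$$\|m\|_D:=\Big(\sum_km(k)^D\Big)^{1/D}=O(R).\tag{9}$$

**Step 2: cutting the machines.** We first build an auxiliary assignment of the clients whose set $I_i$ lies in one leg. Call machine k *full* when the numbers $s_i$ of the clients placed on it sum to at least 6m(k). Process these clients by increasing $|I_i|$. Place each on the outermost machine of $I_i$ that is not full.

Let W be an interval, and suppose that only clients with $|I_i|\le|W|$ have been placed so far. Those placed in W have their machines $k_i$ in an interval of length at most 3|W| containing W. By (8), their numbers $s_i$ sum to at most 3|W|m(W). So at most half of W is full.

Taking $W=I_i$ shows that every placement is possible. The final auxiliary load $a_k$ is at most 6m(k) plus the $s_i$ of the last client placed on k. By (9) and $\sum_is_i^D\le\|b\|_D^D$, we get $\|a\|_D=O(R)$.

Fix a constant $\gamma_1\le1/10$ and build the hierarchy from the top. Call a node ν *large* if $|\nu|\ge10\ell/\gamma_1$. For a large node, take a leg containing the greatest number $n_\nu$ of its machines, and let W be the middle $\lfloor n_\nu/3\rfloor$ of them. Choose t uniformly among the machines of W that are not full after all clients with $|I_i|\le|W|$ have been placed. Split ν by cutting the edge between t and its inner neighbor t − 1.

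Put $w=\lfloor\gamma_1n_\nu\rfloor$. This cut *clips* client i if $I_i$ contains t − 1 and t, but neither t − w nor t + w. In that case $I_i\subseteq\nu$ and $|I_i|\le|W|$. Machine t was not full when i was placed, so the auxiliary machine of i is t or lies farther out. A client is clipped at most once.

At a node containing $I_i$, the conditional probability of clipping i is $O(|I_i|/|\nu|)$, and it is zero unless $|I_i|\le2\gamma_1|\nu|$. The sizes of these nodes decrease geometrically. Thus i is clipped with probability $O(\gamma_1)$.

Move every clipped client to its auxiliary machine. The arriving sizes satisfy $e_k\le2^\kappa a_k$ and $\mathbb E\,e_k=O(\gamma_1)2^\kappa a_k$. Hence

$$\mathbb E\,\|e\|_D^D=O(\gamma_12^{\kappa D}R^D).$$

Choose $\gamma_1$ small enough, and fix cuts for which the move is negligible. For a client clipped at t, replace $I_i$ by its part from t outward. We still have $k_i\in I_i$.

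Let $\nu_i$ be the smallest node built so far that contains $I_i$. For some constant λ > 0,

$$|I_i|\ge\lambda|\nu_i|.\tag{10}$$

This is clear if $\nu_i$ is not large. Otherwise the cut of $\nu_i$ separates $I_i$. If i was never clipped, then $|I_i|\ge w$. If it was, then $\nu_i$ is an interval whose innermost machine lies in $I_i$. So $I_i$ reaches from that machine to the middle third of $\nu_i$.

Complete the hierarchy by splitting the remaining nodes into connected sets in any way. Since the machines are identical, they can be renumbered so that every node consists of consecutive indices. For the newly added nodes, $S_\nu$ is empty.

An earlier node ν is bounded by at most ℓ + 1 cut edges. A client belongs to $S_\nu$ in exactly two cases. Either its original set $I_i$ lies in ν, or it was clipped by the cut at the inner end of ν and its original set does not pass the outer end. Property (L) decides both conditions with a constant number of tests. This proves (P1).

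Now recompute b and m for the current assignment. They remain fixed for the rest of the proof, and this m is used in the plan.

The *Δ-cells* of a node are its descendants Δ levels below, together with the leaves reached earlier. Each child has at least a constant fraction of the machines of its parent. Consequently:

(C) *For all constants λ′ > 0 and 0 < γ ≤ 1/4 there is a constant Δ ≥ 1 with the following property. If J ⊆ ν is an interval with |J| ≥ λ′|ν|, then the Δ-cells of ν contained in J form an interval $J^-$ that omits at most γ|J| machines at each end of J.*

To see this, note that a cell which meets J without lying in it contains an end of J. It is not a singleton, so its size is at most γλ′|ν| when Δ is large.

**Step 3: heavy clients.** By (10) and (C), there is a constant $\Delta_0$ such that every $I_i$ contains a $\Delta_0$-cell of $\nu_i$. Call i heavy if $s_i>K'm(\nu_i)$, for a constant K′ chosen next. For a heavy client let $\mu_i$ be such a cell.

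For a node μ, let $\mu^+$ be its ancestor $\Delta_0$ levels up, or the root if there is none. A heavy client with $\mu_i\subseteq\mu$ has $k_i\in\nu_i\subseteq\mu^+$ and $s_i>K'm(\mu^+)$. By (8), there are at most $|\mu^+|/K'$ such clients. Choose K′ so that this is at most |μ|/K.

The nodes form a laminar family, so Hall's theorem provides disjoint sets of K reserved machines. In particular $\mu_i$ is not a leaf, and so $\mu_i\ne\nu_i$. This proves (P3).

**Step 4: targets of light clients.** Let $\kappa'=\kappa+\lceil\log_2(1/\varepsilon)\rceil$. On each leg, $I_i$ meets a run of consecutive stations. Its intersections with the first κ′ and the last κ′ of them are *end pieces*. The rest of $I_i$ on this leg, if any, is one more piece, called the *core*. There are at most p = ℓ(2κ′+1) pieces.

Consider the vector $v_i2^{-\tau_k}$ on a leg with generator ρ. Its coordinates with $\rho_r=0$ are the same on the whole leg. Its other coordinates change monotonically, by a factor of at least 2 per station. On the core they are therefore at most $2^{\kappa-\kappa'}s_i\le\varepsilon s_i$.

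Fix a constant γ ≤ 1/8, and choose a *target* piece $J_i$ for every light client.

- The client is *central* if $I_i$ meets several legs and $k_i$ is among the first $\gamma|I_i|$ machines of its leg. Then $J_i$ is a longest piece.
- Otherwise $J_i$ is a longest one among the pieces J on the leg of $k_i$ with $\operatorname{dist}(k_i,J)\le\gamma|J|$. Distances here are in the graph of machines.

A client is *regular* if it is not central and its target contains $k_i$ or is a core.

Every target is a constant fraction of $I_i$. This is clear for central clients. For the others, list the pieces on the leg of $k_i$ by distance from $k_i$. If the earlier pieces have total length x, then the next one is at distance at most x, so its length is at most $\max\{|J_i|,x/\gamma\}$. The total length is thus at most $(1+1/\gamma)^p|J_i|$. It is also at least $\gamma|I_i|$, since the client is not central.

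By (10) and (C), we may therefore shrink each $J_i$ to an interval $J_i^-$ that is a union of Δ-cells of $\nu_i$. At most $\gamma|J_i|$ machines are lost at each end.

Let $(\sigma_i,g_i)$ be the rounding of $v_i2^{-\pi(J_i)}$. With $K_1=2^{\kappa+1}K'$,

$$\sigma_i\le2^{\kappa+1}s_i\le K_1m(\nu_i).\tag{11}$$

For a regular client, the description of the core gives

$$\sigma_ig_i\le v_i2^{-\tau_{k_i}}+3\varepsilon s_i(k_i)\mathbf 1.\tag{12}$$

For an interval J, call a light client with $J_i^-\subseteq J$ *missing from J* if it is not regular or if $k_i\notin J$. We claim that

$$\sum_{i\text{ missing from }J}\sigma_i\le\beta|J|\,m(J),\qquad\text{where }\beta=O(2^\kappa p\gamma^{1/3}).\tag{13}$$

Every missing client has $|J_i|\le2|J|$. Let J* be J extended by |J| machines in both directions along its leg. There are three cases.

1. The client is not central and $k_i\notin J$. Then $k_i$ is on the same leg, within distance 4γ|J| of J. At most 8γ|J| machines qualify.
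2. The client is neither central nor regular. Then $J_i\subseteq a\cap J^*$ for a station a. The machine $k_i$ lies outside a, on the same leg, within distance $\gamma|a\cap J^*|$ of a. Summing over the stations, at most 2γ|J*| ≤ 6γ|J| machines qualify.
3. The client is central. Then $|I_i|\le2p|J|$, so $k_i$ is among the first 2pγ|J| machines of some leg.

Thus the machines of the missing clients form a set Γ of size O(pγ|J|). In every case they lie within distance 2p|J| of J. This neighborhood of J is connected and has O(p|J|) machines. Now (8) and (11) give (13).

**Step 5: moving light clients into their targets.** We treat each direction g ∈ G separately. Call a light client *small* if $\sigma_i\le\sqrt\beta\,m(J_i^-)$.

For the small clients of direction g, give machine k the capacity βm(k) plus the sum of $\sigma_i$ over the regular ones with $k_i=k$. By (13), every interval J has enough capacity for all of these clients with $J_i^-\subseteq J$. By Hall's theorem there is a fractional assignment to the intervals $J_i^-$ within the capacities.

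A fractional assignment can be rounded within its support so that each load grows by at most the size of one job fractionally assigned there [19]. On machine k this size is at most $\sqrt\beta\,m(k)$.

For the other clients, put $q=\lfloor\beta^{-1/2}\rfloor$. Mark every q-th machine of each leg, with the offset chosen so that

$$\sum_{k\text{ marked}}m(k)^D\le\|m\|_D^D/q.$$

Consider the clients that are not small and have direction g and a given value $\sigma_i=\sigma$. Each regular one supplies a slot on its machine $k_i$. Add one spare slot on every marked machine with $K_1m(k)\ge\sigma$.

These clients can be matched to slots in their intervals $J_i^-$. It suffices to check Hall's condition on an interval J that is a union of their sets $J_i^-$. For such J we have $m(J)<\sigma/\sqrt\beta$. By (13), at most $\lfloor\sqrt\beta|J|\rfloor\le\lfloor|J|/q\rfloor$ of the clients are missing from J. By (11), every machine of J satisfies $K_1m(k)\ge\sigma$. Hence J contains at least ⌊|J|/q⌋ spare slots, as required.

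The values σ are powers of two. So the spare slots of one direction on a marked machine k have total size at most $2K_1m(k)$.

Let $k'_i\in J_i^-$ be the new machine of a light client. Summing over all directions,

$$\sum_{i\text{ light}:\,k'_i=k}\sigma_ig_i\ \le\sum_{i\text{ regular}:\,k_i=k}\sigma_ig_i+e_k\mathbf 1,\qquad\|e\|_D\le|G|\big(\beta+\sqrt\beta+2K_1q^{-1/D}\big)\|m\|_D.\tag{14}$$

The constants κ, p and $K_1$ were fixed before γ. We may therefore choose γ so small that $\|e\|_D=O(\varepsilon R)$. Let $\mu_i$ be the Δ-cell of $\nu_i$ containing $k'_i$. It lies in $J_i$, so (P2) holds with a large enough constant H.

It remains to estimate (7). Let $L_k^\circ$ be the sum of $v_i$ over the light clients with $k_i=k$. By (12) and (14),

$$Y_k\le L_k^\circ+\big(e_k+3\varepsilon b_k+\varepsilon m(k)\big)2^{\tau_k}.$$

By Lemma 2(b) and (9), the first sum in (7) is at most $\sum_kF(L_k^\circ)+O(\varepsilon)\mathrm{OPT}$.

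For a heavy client, $\mu_i\subseteq I_i$ gives $\eta\|v_i\|_{\pi(\mu_i)}^D\le\varepsilon s_i^D$. These terms add up to O(ε)OPT. Finally, F is superadditive. Hence $\sum_kF(L_k^\circ)+\sum_{i\text{ heavy}}F(v_i)$ is at most the cost after Step 2, which is (1+O(ε))OPT. □

*Proof of Theorem 1* Combine Propositions 2–5 and rescale ε. All constants depend only on F and ε. Randomness was used only to show that a plan exists, so the algorithm is deterministic. □

As an example, every form in two variables has defect at most one. Thus $\sum_j\big(\sum_{i\in S_j}u_i\big)\big(\sum_{i\in S_j}w_i\big)$ can be minimized within 1 + ε for any number of blocks and any nonnegative data. A form in three variables gives the following consequence.

**Corollary 1** *Fix an integer D ≥ 2. Let job i have positive integer size $w_i$ and be allowed only on machines $l_i,\dots,r_i$. Minimizing the $\ell_D$-norm of the machine loads admits a PTAS.*

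*Proof* The form $xy^{D-1}+z^D$ has defect one. For each machine j, add a job of size 0 allowed only on j. Represent job i by $(\zeta B^{(D-1)l_i},B^{-r_i},w_i)$, where $\zeta=\varepsilon/(M(N+M)^D)$ and $B=5(\sum_iw_i)^D/\zeta$.

If the intervals in a block have a common point, the first monomial contributes at most ε/M. Otherwise it contributes at least ζB, so such a block cannot occur in a (1+ε)-approximate solution. The M added jobs then lie in different blocks, and the partition is a feasible schedule. Every feasible schedule gives a partition whose cost exceeds the sum of the D-th powers of the loads by at most ε. □

## 3 Hardness of approximation

We begin with a planar problem. Let Ψ be one of the two systems of linear functions

$$\{x,\ y,\ -x-y\}\qquad\text{or}\qquad\{x,\ -x,\ y,\ -y\}.$$

For a segment e, let Z(e) be the set of points z with $\phi(z)\ge\min_e\phi$ for all φ ∈ Ψ. It is a triangle or a rectangle containing e, and its diameter is at most a fixed multiple of the length of e. A set of segments is *compatible* if its regions Z(e) have a common point.

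**Lemma 3** *For either Ψ, it is NP-hard to decide whether given segments, with polynomially bounded integer endpoints, can be partitioned into at most M compatible sets.*

*Proof* Vertex cover is NP-hard in planar graphs of maximum degree 3 [14]. Such a graph has a planar orthogonal grid drawing of polynomial size, computable in polynomial time [24]. Scale the drawing by 4. We want the following property:

(∗) At each point of the drawing, every φ ∈ Ψ decreases along at most one of the directions in which the drawing leaves that point.

For the second system, (∗) already holds. For the first, it fails only at points q from which the drawing leaves both north and east. If west is free at q, replace the unit segment going north by the path q, q + (−1,1), q + (0,1). Otherwise south is free, and we replace the unit segment going east by the path q, q + (1,−1), q + (1,0). Checking the three points of the new path gives (∗).

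Subdivide the drawing into segments shorter than a small absolute constant, so that each edge becomes a path with an odd number of segments, at least three. Call the subdivided graph 𝒢. Replacing an edge by a path of 2t + 1 edges raises the vertex cover number by exactly t. So vertex cover remains NP-hard on the graphs 𝒢.

Suppose that z ∈ Z(e) ∩ Z(e′) for distinct segments. Disjoint straight parts of the drawing are a fixed distance apart, and the segments are short. Therefore e and e′ lie on two different rays along which the drawing leaves some point q. By (∗), φ(z) ≥ φ(q) for every φ ∈ Ψ, which forces z = q. Some φ increases along each ray, so both segments must end at q.

Since 𝒢 has no triangles, a set of segments is compatible exactly when its members share a vertex. Partitions into at most M compatible sets thus correspond to vertex covers of size at most M. A final scaling makes the endpoints integral. □

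*Proof of Theorem 2* Let δ(F) ≥ 2. Take U and an integer point $X^0$ as in Lemma 1. By Farkas' lemma, y ≤ u for some u ∈ U if and only if ⟨w,y⟩ ≤ 0 for every extreme ray w of the cone $U^\perp\cap\mathbb R^d_{\ge0}$.

These rays are rational, and none of their supports contains another. The supports cover all coordinates, because the cone contains the sum of the exponents tight at $X^0$. We select one or two rays.

- If some support has at least three elements, select that ray. Attach the functions x, y, −x−y to three coordinates of its support.
- Otherwise take two coordinates r and s that are linearly independent on U. They lie in supports {r,r′} and {s,s′}. On U, coordinate r′ is a negative multiple of r, and s′ is a negative multiple of s. Thus the four coordinates are distinct, and they contain no other support. Select these two rays, and attach x, −x to r, r′ and y, −y to s, s′.

Take an instance of Lemma 3 for the resulting system Ψ. For each segment e define a vector y(e). If coordinate r of a selected ray w carries the function φ, put $y_r(e)=\min_e\phi/w_r$. Put 0 in the remaining coordinates of the selected supports, and −T in all other coordinates.

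For a nonempty set S of segments, let $y(S)=\max_{e\in S}y(e)$. Every unselected ray has a coordinate outside the selected supports. For a polynomially large T, its inequality therefore holds at every y(S). The inequalities of the selected rays say precisely that S is compatible.

Multiply all y(e) by a fixed integer to make them integral. By Lemma 1, for a polynomially large integer t,

$$tX^0+y(S)\in P\iff S\text{ is compatible}.$$

Create a client $v_e=B^{\,tX^0+y(e)}$ for each segment, where B ≥ 2 is chosen below, and take M identical machines. The load of S lies between $B^{\,tX^0+y(S)}$ and N times this vector. A compatible block thus costs at most $N^D$. In any other block some monomial is at least B, so the block costs at least $c_{\min}B$. It is therefore NP-hard to distinguish

$$\mathrm{OPT}\le MN^D\qquad\text{from}\qquad\mathrm{OPT}\ge c_{\min}B.\tag{15}$$

Now let δ(F) = 1 and allow arbitrary speeds. We reduce from 3-Partition, which is strongly NP-hard [15]. Its input consists of integers $a_1,\dots,a_{3u}$ in (A/4, A/2) with sum uA. The question is whether they can be grouped into u sets of sum A.

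Take u runs of A consecutive positive integers, separated by gaps of length A. Let ρ generate a ray of maximal points, and put $\rho^+=\max\{\rho,0\}$. For each integer x in the runs create the client $B^{(t+x)\rho}$.

In a block with extreme integers x ≤ x′, the coordinatewise largest exponent is $(t+x)\rho+(x'-x)\rho^+$. Let ω be the maximum of $\langle\alpha,\rho^+\rangle$ over the exponents α tight at ρ. Since ρ is maximal and nonzero, ω ≥ 1. For polynomially large t, the monomials that are not tight have negative exponent. Hence the value of F on the block lies between $c_{\min}B^{\omega(x'-x)}$ and $N^DB^{\omega(x'-x)}$.

Take M = 3u machines with $h_j=B^{-\omega(a_j-1)}$. Machine j costs at most $N^D$ if its integers fit into a window of $a_j$ consecutive integers. Otherwise it costs at least $c_{\min}B$. No window meets two runs, and the window lengths add up to uA. So all machines are cheap in some solution exactly when the 3-Partition instance is solvable. This gives (15) again.

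In both reductions $n\le N^{O(1)}\log B$. Choose $\log_2B=N^c$ with a large enough c = c(F,ξ). The ratio in (15) then exceeds $2^{n^{1-\xi}}$. □

## 4 Conclusions

Assuming P ≠ NP, semi-assignment with a fixed homogeneous cost polynomial with nonnegative coefficients has no intermediate level of approximability. It either has a PTAS or cannot be approximated within any polynomial factor. The boundary lies after defect one on identical machines, and after defect zero with arbitrary speeds. For quadratic costs it can be read from the zero pattern of the coefficient matrix.

The scheme is a complexity result rather than a practical method, since the degree of its running time grows quickly with 1/ε. The hardness proofs use numbers of exponential magnitude in unrestricted coordinates. They therefore do not apply to subclasses such as that of [9], where one coordinate counts the clients. The classification also leaves open nonhomogeneous polynomials and the objective $\max_jh_jF(L_j)$.

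## References

1. Alon, N., Azar, Y., Woeginger, G., Yadid, T.: Approximation schemes for scheduling on parallel machines. J. Sched. **1**(1), 55–66 (1998)
2. Ardizzoni, E., Bertossi, A., Pinotti, M., Ramaprasad, S., Rizzi, R., Shashanka, M.: Optimal skewed data allocation on multiple channels with flat broadcast per channel. IEEE Trans. Comput. **54**(5), 558–572 (2005)
3. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM **45**(5), 753–782 (1998)
4. Azar, Y., Epstein, L., Richter, Y., Woeginger, G.: All-norm approximation algorithms. J. Algorithms **52**(2), 120–133 (2004)
5. Berenbrink, P., Goldberg, L., Goldberg, P., Martin, R.: Utilitarian resource assignment. J. Discrete Algorithms **4**(4), 567–587 (2006)
6. Bhaskara, A., Krishnaswamy, R., Talwar, K., Wieder, U.: Minimum makespan scheduling with low rank processing times. In: Proceedings of SODA (2013)
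7. Chekuri, C., Khanna, S.: On multidimensional packing problems. SIAM J. Comput. **33**(4), 837–851 (2004)
8. Cohen-Addad, V., Feldmann, A., Saulpic, D.: Near-linear time approximation schemes for clustering in doubling metrics. J. ACM **68**(6) (2021)
9. Drwal, M.: Algorithm for quadratic semi-assignment problem with partition size coefficients. Optim. Lett. **8**, 1183–1190 (2014)
10. Epstein, L., Sgall, J.: Approximation schemes for scheduling on uniformly related and identical parallel machines. Algorithmica **39**(1), 43–57 (2004)
11. Epstein, L., Tassa, T.: Vector assignment problems: a general framework. J. Algorithms **48**(2), 360–384 (2003)
12. Epstein, L., Tassa, T.: Vector assignment schemes for asymmetric settings. Acta Inform. **42**, 501–514 (2006)
13. Fowler, R., Paterson, M., Tanimoto, S.: Optimal packing and covering in the plane are NP-complete. Inf. Process. Lett. **12**(3), 133–137 (1981)
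14. Garey, M., Johnson, D.: The rectilinear Steiner tree problem is NP-complete. SIAM J. Appl. Math. **32**(4), 826–834 (1977)
15. Garey, M., Johnson, D.: Computers and Intractability. Freeman, San Francisco (1979)
16. Hardy, G., Littlewood, J.: A maximal theorem with function-theoretic applications. Acta Math. **54**, 81–116 (1930)
17. Hochbaum, D., Shmoys, D.: A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. SIAM J. Comput. **17**(3), 539–551 (1988)
18. Hung, H.-P., Chen, M.-S.: On exploring channel allocation in the diverse data broadcasting environment. In: Proceedings of ICDCS (2005)
19. Lenstra, J., Shmoys, D., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Math. Program. **46**, 259–271 (1990)
20. Li, H., Ma, M.: The fixed-server locality gap of count–load assignment games. arXiv:2609.12572 (2026)
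21. Maack, M., Jansen, K.: Inapproximability results for scheduling with interval and resource restrictions. In: Proceedings of STACS (2020). arXiv:1907.03526
22. Malucelli, F.: A polynomially solvable class of quadratic semi-assignment problems. Eur. J. Oper. Res. **91**(3), 619–622 (1996)
23. Sahni, S., Gonzalez, T.: P-complete approximation problems. J. ACM **23**(3), 555–565 (1976)
24. Tamassia, R., Tollis, I.: Planar grid embedding in linear time. IEEE Trans. Circuits Syst. **36**(9), 1230–1234 (1989)
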